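# Average-case algorithms and worst-case inapproximability for maximum-likelihood reconstruction over deletion channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood (ML) reconstruction over deletion channels asks for the length-$n$ binary sequence that best explains the observed traces. Srinivasavaradhan, Du, Diggavi and Fragouli proposed heuristics for this problem and left open whether it can be solved in polynomial time, even for one trace. We give algorithms with guarantees for uniformly random inputs, and show that such guarantees cannot extend to all traces unless P = NP. Specifically: 1. For one trace of a uniformly random input, at every fixed deletion probability, a sequence with at least $1-\epsilon$ times the maximum likelihood can be found with probability $1-\epsilon$ in time polynomial in $n$ and $1/\epsilon$; 2. For a worst-case trace, no polynomial-time algorithm comes within a factor $2^{n^{1-\epsilon}}$ of the maximum likelihood, for any fixed $\epsilon>0$, unless P = NP; 3. For any number $t$ of traces of a uniformly random input, and deletion probability below a very small absolute constant, an exact ML estimate can be found with probability $1-\epsilon$ in time polynomial in $n$, $t$ and $1/\epsilon$.

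**Index Terms.** Deletion channels, Trace reconstruction, Maximum likelihood, Approximation schemes, Dynamic programming

## I. Introduction

Maximum-likelihood decoding of the deletion channel is one of the basic problems raised in Mitzenmacher's survey [2]. The likelihood of any one candidate input is easy to evaluate. However, it is a sum over exponentially many alignments, and this sum couples distant symbols of the candidate. The Viterbi algorithm therefore does not apply directly.

The same obstacle appears in *trace reconstruction* [3], where the input is observed through several independent deletion channels. For a uniformly random input, ML has the largest possible success probability for every number of traces, but its standard implementation searches through all $2^n$ inputs [4]. Srinivasavaradhan, Du, Diggavi and Fragouli [1] showed that ML is equivalent to a continuous optimization problem and derived heuristics from this formulation. They left its polynomial-time solvability open.

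**Problem formulation.** A sequence $X\in\{0,1\}^n$ of known length passes through $t$ independent channels, each of which deletes every symbol independently with probability $\delta\in(0,1)$. The outputs $y^1,\dots,y^t$ are the *traces*. Let $\binom{x}{y}$ be the number of occurrences of $y$ as a subsequence of $x$. Up to a factor that does not depend on $x$, the likelihood of $x\in\{0,1\}^n$ is

$$\mathbf L(x)=\prod_{j=1}^t\binom{x}{y^j}.$$

An *ML estimate* is a maximizer of $\mathbf L$ on $\{0,1\}^n$. We ask three questions:

1. **Typical instances with one trace:** can $\mathbf L$ be maximized efficiently for the trace of a random input?
2. **Arbitrary instances with one trace:** how well can $\mathbf L$ be maximized if the trace is arbitrary?
3. **Multiple traces:** can an ML estimate be found without an exponential dependence on $t$?

**Contributions.** We prove the following three theorems.

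- Section III gives an approximation scheme at every deletion probability.

**Theorem 1.** *Fix $\delta\in(0,1)$, let $t=1$, and let $X$ be uniform on $\{0,1\}^n$. There is a deterministic algorithm that, given the trace, $n$ and $\epsilon\in(0,1/2)$, runs in time $(n/\epsilon)^{O_\delta(1)}$ and, with probability at least $1-\epsilon$, returns $\hat X\in\{0,1\}^n$ with $\mathbf L(\hat X)\ge(1-\epsilon)\max_x\mathbf L(x)$.*

- Section IV shows that some traces must be excluded, even for an extremely coarse approximation.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Unless P = NP, there is no algorithm running in time polynomial in $n$ that, given any $n$ and any binary $y$ with $(1-\epsilon)n\le|y|\le n$, returns $\hat x\in\{0,1\}^n$ with*

$$\binom{\hat x}{y}\ge 2^{-n^{1-\epsilon}}\max_{x\in\{0,1\}^n}\binom xy .$$

- Section V gives an exact algorithm for any number of traces when $\delta$ is small.

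**Theorem 3.** *There is an absolute constant $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, let $t\ge1$ be arbitrary, and let $X$ be uniform on $\{0,1\}^n$. There is a deterministic algorithm that, given the traces, $n$ and $\epsilon\in(0,1/2)$, runs in time $(nt/\epsilon)^{O(1)}$ and returns an exact ML estimate with probability at least $1-\epsilon$.*

Some remarks help to place these statements.

- Theorem 1 approximates the likelihood itself. The error in the log-likelihood of the whole sequence is $O(\epsilon)$.
- Every length-$n$ supersequence of $y$ is within a factor $2^n$ of the optimum, so the exponent in Theorem 2 is essentially the best possible. Taking identical traces extends Theorem 2 to every fixed $t$.
- The continuous problem of [1, Section III] has the same optimum as ML, and its feasible points can be rounded without loss. Theorems 1 and 2 therefore apply to it as well.
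- Under the hypotheses of Theorem 3, the algorithm recovers $X$ with probability within $\epsilon$ of the best achievable by any estimator using the same traces.
- The exponents given by our proofs are large, and $\delta_0$ is extremely small. We do not propose these algorithms for practical use.

**Tools and techniques.** For Theorem 1, we show that the ML estimate overfits a random trace so strongly that one block of it rarely explains many different parts of the trace. The Lindström–Gessel–Viennot lemma [7], [8] turns this into an approximate rank bound. We then use the maximal-volume principle [9] and the classical trimming of dynamic programs [10].

For Theorem 2, we use nearly alternating sequences, whose alignments behave like random walks. The last step of the reduction encodes cliques by differences of integers, an idea used for circulant graphs in [11].

For Theorem 3, we show that all alignments of a trace with an ML estimate meet at frequent points that can be recognized locally. We use the absence of dense self-matchings in a random sequence, as in [12]–[14]. The observation that a misaligned embedding falls behind also underlies the greedy alignment of [15].

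**More related work.** The algorithms of [1] compute symbolwise posteriors in time $O(2^tn^{t+2})$, but the resulting estimate differs from the sequencewise ML estimate. Menon and Singh [16] determine $\max_x\binom xy$ when $y$ has at most three runs. Sabary, Yaakobi and Yucovich [17] study the error probability of ML with two traces. Jeong and Pernice [18] study $\binom xy$ for random pairs, with no optimization over $x$. When $t$ is part of the input, even deciding whether $\max_x\mathbf L(x)>0$ is NP-complete [19].

The closest average-case algorithms we know compute the edit distance between a random sequence and a noisy copy [12], and an approximate median of traces [13]. Both assume a small noise rate, and both optimize over alignments, whereas $\mathbf L$ sums over them. Work on perfect reconstruction, such as [5], [6], concerns the regime in which there are enough traces to determine $X$.

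**Paper organization.** Section II introduces notation and tools. Sections III, IV and V address the three questions in order and can be read independently. Section VI concludes. Four supporting proofs are in the Appendix.

## II. Notation and Tools

**Basic notation:** All sequences, also called words, are binary. We write $[i:j]=\{i,\dots,j\}$ and $x_{(i,j]}=x_{i+1}\dots x_j$. A *factor* is a contiguous subword. We put

$$\mathbf M(N,w)=\max_{x\in\{0,1\}^N}\binom xw .$$

Parameters introduced in one of Sections III–V are local to that section.

**Paths and embeddings:** A *path* of a word $v$ in a trace $y$ is a map $a:[0:|v|]\to[0:|y|]$ with increments in $\{0,1\}$, such that $v_i=y_{a(i)}$ whenever $a(i)>a(i-1)$. In that case the path *uses* position $i$. Otherwise it *skips* $i$. An *embedding* of $y$ in $v$ is a path from $0$ to $|y|$.

The number of paths of $v$ from $a$ to $b$ is

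$$\mathbf T^v_{ab}=\binom{v}{y_{(a,b]}},$$

which we take to be $0$ if $a>b$. The matrix $\mathbf T^v$ is an extended Parikh matrix [20]. Splitting paths gives

$$\mathbf T^{uv}=\mathbf T^u\mathbf T^v,\qquad\text{and in particular}\qquad \binom{uv}{ww'}\ge\binom uw\binom v{w'}.\tag{1}$$

**Minors:** Two paths of $v$ cannot change order without meeting. The Lindström–Gessel–Viennot lemma [7], [8] therefore takes the following form. For $a_1<\dots<a_H$ and $b_1<\dots<b_H$, the determinant of $(\mathbf T^v_{a_gb_h})_{g,h}$ is the number of families of $H$ paths, the $h$th going from $a_h$ to $b_h$, no two of which take the same value at the same position.

**Lemma 1.** *If $y$ is a nonempty subsequence of $x$, some word $x'$ of length $|x|+1$ satisfies $\binom{x'}y\ge(1+|y|/|x|)\binom xy$.*

*Proof.* Some position is used by at least a fraction $|y|/|x|$ of the embeddings. Duplicate the symbol at that position. ∎

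The next lemma is a form of the maximal-volume principle [9]. It is proved in Appendix A.

**Lemma 2.** *Let $\tau>0$, and suppose that every $H\times H$ minor of a real matrix $\Pi$ has absolute value less than $\tau^H$. Then there are a set $\mathcal J$ of fewer than $H$ columns and coefficients $|\lambda_{jb}|\le1$ such that*

$$\Big|\Pi_{ab}-\sum_{j\in\mathcal J}\Pi_{aj}\lambda_{jb}\Big|\le\tau\qquad\text{for all }a,b.$$

## III. An approximation scheme for the single-trace deletion channel

Let $m=|y|$ and $\rho=(1-\delta)/2$. By Hoeffding's inequality, $m\ge\rho n$ except with probability $e^{-2\rho^2n}$. Conditionally on $m$, the trace is uniform on $\{0,1\}^m$. We fix $m\ge\rho n$ and write $M=\mathbf M(n,y)$.

By (1), a prefix $p$ of a candidate affects the likelihood through the $m+1$ numbers $\mathbf T^p_{0b}$. We show that it suffices to remember a constant number of them, together with the last $O(\log(n/\epsilon))$ symbols of $p$.

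**Step 1: One block is nearly optimal for few words.** Let $h$ be the binary entropy in nats. Choose $\alpha\in(0,1/2)$ with $h(\alpha)\le\frac14\ln(1+\rho)$, and put

$$\kappa=\min\{\alpha/100,\ \tfrac14\ln(1+\rho)\}.$$

Let $B$ be a constant to be chosen. We say that $v\in\{0,1\}^B$ *fits* $w$ if

$$\alpha B\le|w|\le B\qquad\text{and}\qquad\binom vw\ge e^{-|w|/100}\,\mathbf M(B,w).$$

**Lemma 3.** *There are absolute constants $c,k_0>0$ such that, for $k\ge k_0$, each $v\in\{0,1\}^B$ fits at most a fraction $e^{-ck}$ of the words of length $k$.*

*Proof.* Let $w$ have length $k\le B$ and run lengths $r_1,\dots,r_p$. Draw $B$ independent labels, taking label $i$ with probability $r_i/k$. Sort them, and replace label $i$ by the symbol of the $i$th run. Every set of $k$ draws containing exactly $r_i$ copies of each label $i$ gives an embedding of $w$. Taking expectations,

$$\mathbf M(B,w)\ge\binom Bk\frac{k!}{k^k}\prod_i\frac{r_i^{r_i}}{r_i!}\ge\binom Bk e^{-k}\prod_{i:\,r_i\le6}\frac{r_i^{r_i}}{r_i!}.$$

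For uniform $w$, the expected number of runs of length $r$ is $k2^{-r-1}+O(1)$. Moreover,

$$\sum_{r=2}^6 2^{-r-1}\ln\frac{r^r}{r!}=0.338\ldots$$

Changing one symbol of $w$ changes the logarithm of the last product by $O(1)$. By the bounded differences inequality, all but a fraction $e^{-\Omega(k)}$ of the words satisfy $\mathbf M(B,w)\ge\binom Bke^{-0.67k}$.

If $v$ fits such a word, then $\binom vw\ge\binom Bke^{-0.68k}$. Since $\sum_{|w|=k}\binom vw=\binom Bk$, this holds for at most $e^{0.68k}$ words. Finally, $0.68<\ln2$. ∎

We now fix the constants. Put $K=\lceil2/(c\alpha)\rceil$ and $\Delta=K^2(1/\alpha+2)$. Choose $B\ge k_0/\alpha$ so large that

$$K\ln(B+1)+2\le\min\Big\{\frac B{2\Delta},\ \frac{\kappa B}2\Big\}.\tag{2}$$

Put $H=KB$ and $\tau=1/\lceil3(n+1)^3/\epsilon\rceil$. Let $q$ be the least positive integer with

$$e^{-q}<\tau^H\qquad\text{and}\qquad(n+1)^Ke^{-q}+e^{-2\rho^2q}\le\epsilon.\tag{3}$$

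The window length is $\ell=qB=O_\delta(\log(n/\epsilon))$. We assume $n>\ell$, since exhaustive search suffices otherwise.

**Step 2: Alignments with many misfits have small weight.** Fix $i\in[\ell:n]$ and a word $u=v_1\dots v_q$ made of $q$ blocks of length $B$. We think of $u$ as occupying positions $i-\ell+1,\dots,i$ of a candidate. For $a,b\in[0:m]$, define

$$F_a=\mathbf M(i-\ell,y_{(0,a]}),\qquad G_b=\mathbf M(n-i,y_{(b,m]}),\qquad\Pi_{ab}=\frac{F_a\mathbf T^u_{ab}G_b}{M}.$$

By (1), $0\le\Pi_{ab}\le1$. These quantities appear only in the analysis.

A *skeleton* is a sequence $s_0\le\dots\le s_q$ in $[0:m]$ with increments at most $B$. Its $r$th *piece* is $w_r=y_{(s_{r-1},s_r]}$, and its *weight* is

$$\omega(s)=\frac{F_{s_0}G_{s_q}}M\prod_{r=1}^q\binom{v_r}{w_r}.$$

**Lemma 4.** *If $v_r$ fails to fit $w_r$ for $\nu$ values of $r$, then $\omega(s)\le e^{-\kappa B\nu}$.*

*Proof.* Assume $\omega(s)>0$. Form a word by concatenating a maximizer for $F_{s_0}$, one word for each piece, and a maximizer for $G_{s_q}$. If $|w_r|\ge\alpha B$, use a maximizer for $\mathbf M(B,w_r)$. Otherwise use $w_r$ itself. Then bring the length up to $n$ by Lemma 1, gaining a factor of at least $1+\rho$ for each added symbol.

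A piece of the first kind contributes at least $\binom{v_r}{w_r}$, and at least $e^{\kappa B}\binom{v_r}{w_r}$ if it is a misfit. A piece of the second kind frees at least $B/2$ positions, which contribute

$$(1+\rho)^{B/2}\ge e^{\kappa B}e^{h(\alpha)B}\ge e^{\kappa B}\binom{v_r}{w_r}.$$

The resulting word has at least $e^{\kappa B\nu}\omega(s)M$ embeddings of $y$. This number is at most $M$. ∎

**Step 3: Separated alignments have many misfits.** Skeletons $s^1,\dots,s^K$ are *separated* if $s^{k+1}_r\ge s^k_r+B$ for all $k<K$ and all $r$. An index $r$ is *shared* if a single word of length $B$ fits the $r$th pieces of all $K$ skeletons. We call $y$ *good* if every separated family has at most $q/2$ shared indices. This property does not refer to $i$ or $u$.

**Lemma 5.** *A uniform $y\in\{0,1\}^m$ is good with probability at least $1-(m+1)^Ke^{-q}$.*

*Proof.* Fix a separated family and a set $\mathcal R$ of more than $q/2$ indices. We bound the probability that all indices in $\mathcal R$ are shared. We may assume that all intervals $(s^k_{r-1},s^k_r]$ with $r\in\mathcal R$ have length at least $\alpha B$.

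The $K$ intervals of one index are disjoint, by separation. Each of them meets at most $1/\alpha+2$ of the intervals with indices in $\mathcal R$ from any other skeleton. Hence the intervals of one index overlap those of at most $\Delta-1$ other indices of $\mathcal R$. We can therefore select at least $q/(2\Delta)$ indices whose intervals are all pairwise disjoint.

The selected indices are shared independently. By Lemma 3, each is shared with probability at most $2^Be^{-c\alpha BK}\le e^{-B}$. A union bound over the families and the sets $\mathcal R$ gives the failure probability

$$(m+1)^K(B+1)^{Kq}\,2^q\,e^{-Bq/(2\Delta)},$$

which is at most $(m+1)^Ke^{-q}$ by (2). ∎

**Lemma 6.** *If $y$ is good, then for every $i$ and $u$, every $H\times H$ minor of $\Pi$ lies in $[0,e^{-q}]$.*

*Proof.* The minor on rows $a_1<\dots<a_H$ and columns $b_1<\dots<b_H$ is $\prod_g(F_{a_g}G_{b_g}/M)$ times the number of disjoint families of paths with these endpoints. In such a family, the paths numbered $B,2B,\dots,KB$ stay at distance at least $B$ from each other. Their values at the block boundaries form separated skeletons.

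Drop all other disjointness conditions. Each remaining path then contributes a factor $\Pi_{a_gb_g}\le1$. Thus the minor is at most $\sum\prod_{k=1}^K\omega(s^k)$, summed over at most $(B+1)^{Kq}$ separated families.

Each family has at least $q/2$ indices that are not shared. At each such index $r$, the block $v_r$ fails to fit at least one piece. By Lemma 4 and (2), the sum is at most $(B+1)^{Kq}e^{-\kappa Bq/2}\le e^{-q}$. ∎

**Step 4: A trimmed dynamic program.** Let $p$ be a word with $\ell\le|p|\le n$, and let $\mathcal J\subseteq[0:m]$ have fewer than $H$ elements. The *$\mathcal J$-signature* of $p$ consists of

- the last $\ell$ symbols of $p$,
- the set $\mathcal J$,
- the values $\lfloor\log_{1+\tau}\mathbf T^p_{0j}\rfloor$ for $j\in\mathcal J$, with $\log0=-\infty$.

Each word has one signature for every $\mathcal J$, so the algorithm does not need to know which set is the useful one.

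> **Algorithm 1: Approximate ML with one trace**
>
> 1. If $n\le\ell$, use exhaustive search.
> 2. Set $\mathcal L_\ell=\{0,1\}^\ell$.
> 3. For $i=\ell+1,\dots,n$, form all one-symbol extensions of the words in $\mathcal L_{i-1}$. For each signature that occurs, put one extension with that signature in $\mathcal L_i$.
> 4. Return a word of $\mathcal L_n$ with the largest likelihood.

*Proof of Theorem 1.* Each $\mathbf T^p_{0j}$ is an integer in $[0,2^n]$. There are therefore at most $2^\ell H\big((n+1)(n/\tau+2)\big)^H$ signatures, which gives the running time. By Lemma 5 and (3), with probability at least $1-\epsilon$ we have $m\ge\rho n$ and $y$ is good. Assume this.

Consider an extension $p=p_0u$ formed at step $i$, where $|u|=\ell$. By Lemma 6 and (3), Lemma 2 applies to the matrix $\Pi$ of $(i,u)$. Let $\mathcal J$ and $\lambda_{jb}$ be as in that lemma. Some $p'=p_0'u$ in $\mathcal L_i$ has the same $\mathcal J$-signature as $p$.

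Put $f_b(p)=\mathbf T^p_{0b}G_b/M$, which lies in $[0,1]$. By (1), $f_b(p)=\sum_a\xi_a\Pi_{ab}$, where $\xi_a=\mathbf T^{p_0}_{0a}/F_a\in[0,1]$ and we set $\xi_a=0$ if $F_a=0$. Hence

$$\Big|f_b(p)-\sum_{j\in\mathcal J}\lambda_{jb}f_j(p)\Big|\le(m+1)\tau,$$

and the same holds for $p'$. Equality of signatures gives $|f_j(p)-f_j(p')|\le\tau$ for $j\in\mathcal J$. Since $|\mathcal J|\le m+1$, we obtain $|f_b(p)-f_b(p')|\le3(m+1)\tau$ for every $b$. For any suffix $v$ of length $n-i$, it follows that

$$\Big|\binom{pv}y-\binom{p'v}y\Big|\le\sum_b\big|\mathbf T^p_{0b}-\mathbf T^{p'}_{0b}\big|\,G_b\le3(m+1)^2\tau M.$$

Start from an ML estimate and replace its prefix in this way for $i=\ell+1,\dots,n$. The final word belongs to $\mathcal L_n$, and the total loss is at most $3n(n+1)^2\tau M\le\epsilon M$. ∎

## IV. Inapproximability for the single-trace deletion channel

The hard traces are alternating except at a sparse set of places. A near-optimal input is also nearly alternating. Its own exceptional places form a pattern that can be matched to those of the trace at many different shifts. We first show that choosing the best pattern is hard, and then realize this choice as an ML problem.

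**Step 1: A problem on translates.** For a finite set $\mathcal P\subset\mathbb Z$ and $\theta>0$, define

$$\operatorname{val}(\mathcal P,\theta)=\max_{\mathcal S}\ \#\{a\in\mathbb Z:\mathcal S+a\subseteq\mathcal P\}\cdot\prod_{d}\sqrt{\theta/d}.$$

Here $\mathcal S$ ranges over nonempty finite sets of integers, and $d$ ranges over the gaps between consecutive elements of $\mathcal S$. The following lemma is proved in Appendix B.

**Lemma 7.** *From an instance of CLIQUE one can construct in polynomial time a number $\beta$, a set $\mathcal P\subseteq[0:A]$ with $A=17\beta^{-4}+1$, and an explicit threshold $\Gamma$, with the following properties. The number $1/\beta$ is a polynomially bounded integer, which can be made larger than any prescribed constant. With $\theta=4e^{2\beta}$, the quantity $\ln\operatorname{val}(\mathcal P,\theta)$ is*

- *at least $\beta^{-3}$ for every instance,*
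- *at least $\Gamma+\beta$ for a yes-instance,*
- *at most $\Gamma$ for a no-instance.*

We take $\beta$ sufficiently small. All implied constants below are absolute. Put

$$z=\beta^{10},\qquad\zeta=\frac{1-z^2}z,\qquad W=z^{-10},\qquad r=z^{-\lceil16/\epsilon\rceil},$$

and let $D$ be an integer within $1$ of $\zeta^4/(4\pi\theta)$. Define

$$\mathcal Y=\{0\}\ \cup\ (W+\mathcal P)\ \cup\dots\cup\ (rW+\mathcal P)\ \cup\ \{(r+1)W\}.$$

We call these sets the *parts* $0,\dots,r+1$ of $\mathcal Y$. For each gap $d$ of $\mathcal Y$, in order, write the word $0(10)^{dD-1}$. The trace $y$ is the concatenation of these words. Its length satisfies $m\le2D(r+1)W\le rz^{-14}$.

A *defect* of a word is a pair of adjacent equal symbols, and a *segment* is a maximal alternating factor. The trace has $N=r|\mathcal P|$ defects, all equal to $00$, one for each interior point of $\mathcal Y$. We study

$$\mathbf Z(y)=\max_x\ z^{|x|-m}\binom xy,$$

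where $x$ may have any length. The maximum exists because $z^{n-m}\binom nm\to0$ as $n\to\infty$.

**Step 2: Reduction to clean embeddings.** An embedding of $y$ in $x$ is *clean* if it uses the first and last position of every segment of $x$. Define $\mathbf Z_{\rm cl}(y)$ like $\mathbf Z(y)$, counting only clean embeddings.

**Lemma 8.** *Every maximizer for $\mathbf Z(y)$ has length at most $m/(1-z)$. Moreover,*

$$\mathbf Z_{\rm cl}(y)\le\mathbf Z(y)\le2e^{O(Nz\ln(1/z))}\,\mathbf Z_{\rm cl}(y).$$

*Proof.* Let $x$ be a maximizer, and choose an embedding uniformly at random. The embeddings that skip a given position are exactly the embeddings in the word with that position removed. By optimality, each position is therefore skipped with probability at most $z$. Summing over positions gives $|x|-m\le z|x|$.

Call a defect of $x$ *broken* if one of its positions is skipped. This has probability at most $2z$. Unbroken defects are matched to distinct defects of $y$, so $x$ has at most $N/(1-2z)\le2N$ defects. By Markov's inequality, at least half of the embeddings use both end positions of $x$ and break at most $16zN$ defects.

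There are $e^{O(Nz\ln(1/z))}$ possible sets of that many defects. Choose the set that is broken most often among these embeddings, and insert the opposite symbol in the middle of each of its defects. This costs a factor of at most $z^{-16zN}$. All the embeddings with that broken set become clean. ∎

**Step 3: Counting clean embeddings.** If $x$ has a clean embedding, then each of its segments has the form $0(10)^{\lambda-1}$. Each segment is matched to the portion of $y$ between two points $a<b$ of $\mathcal Y$.

Let $d=b-a$, and let $g$ be the number of points of $\mathcal Y$ strictly between $a$ and $b$. This portion of $y$ has $s=2dD-g-2$ adjacent pairs, of which $g$ are defects. In an alternating word, the positions matched to an adjacent pair are at even distance if the pair is a defect, and at odd distance otherwise. Put $k=\lambda-dD$. The number of embeddings using both ends of the segment is then $\binom{s+k-1}k$ if $k\ge0$, and zero otherwise. Each of them skips $g+2k$ positions.

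Define the negative binomial probabilities and the kernel

$$P_s(k)=\binom{s+k-1}kz^{2k}(1-z^2)^s,\qquad Q_\lambda(a,b)=\zeta\,P_s(\lambda-dD),$$

with $P_s(k)=0$ for $k<0$. Suppose $x$ has $p$ segments, with parameters $\lambda_1,\dots,\lambda_p$. In a clean embedding, the values of $g$ sum to $N+1-p$ and the values of $s$ sum to $m-p$. With $Z_0=z^{N+1}(1-z^2)^{-m}$, we obtain

$$z^{|x|-m}\,\#\{\text{clean embeddings}\}=Z_0\sum\prod_{i=1}^pQ_{\lambda_i}(a_{i-1},a_i).\tag{4}$$

The sum is over all sequences $0=a_0<\dots<a_p=(r+1)W$ in $\mathcal Y$. The next lemma is proved in Appendix C.

**Lemma 9.** *Let $a<b$ be points of $\mathcal Y$ and let $d=b-a$.*

1. *For every $\lambda$, $Q_\lambda(a,b)\le(1+O(z))\sqrt{\theta/d}\le3$.*
2. *If $d\le A$ and $d\ne\lfloor\lambda/D\rfloor$, then $Q_\lambda(a,b)\le\zeta2^{-D/2}$.*
3. *Suppose that $a,b$ lie in the same part and $d_0=d$, or that they lie in consecutive parts and $d_0=W$. Then $\lambda=\lceil d_0D(1+2z/\zeta)\rceil$ gives $Q_\lambda(a,b)\ge(1-O(z))\sqrt{\theta/d_0}$.*

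**Lemma 10.** *Let $V=\operatorname{val}(\mathcal P,\theta)\sqrt{\theta/W}$. Then*

$$\ln\mathbf Z(y)=\ln Z_0+r\ln V+O(r\beta^2).$$

*Proof.* By Lemma 7, $V\ge1/z$. Also $\ln V=O(A)$.

For the lower bound, let $d_1,\dots,d_h$ be the gaps of an optimal set $\mathcal S$. Repeat the list $W,d_1,\dots,d_h$ a total of $r$ times, and append $W$. For each entry $d_0$, take a segment with the parameter given in Lemma 9(3). In (4), we may choose a translate of $\mathcal S$ independently in each of the parts $1,\dots,r$. The sum is therefore at least

$$(1-O(z))^{N+1}\,V^r\sqrt{\theta/W}.$$

For the upper bound, take any $x$ for which (4) is nonzero. Call a segment *long* if $\lambda\ge WD/2$, and *short* otherwise. A short segment has $Q_\lambda(a,b)=0$ when $a$ and $b$ lie in different parts. In particular, the first segment is long. Divide the segments into *groups*, each consisting of a long segment and the short segments that follow it. There are at most $N+1$ groups.

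Let $\Sigma$ be the total weight of all placements of the short segments of one group within one part, with the initial point free. The placements in which every gap equals the corresponding $\lfloor\lambda/D\rfloor$ are translates of a single set. By Lemma 9, all other placements contribute at most $2^{A+1}3^A\zeta2^{-D/2}\le z$. Hence

$$\Sigma\le(1+O(Az))\operatorname{val}(\mathcal P,\theta).$$

Now fix the starting point of a group, in part $j$. For each $j'>j$, the placements of the group that end in part $j'$ have total weight at most $(1+O(Az))V$, since the long segment spans a distance of at least $W-A$. The placements that end in part $j$ have total weight at most $\zeta2^{-D/2}\Sigma\le z$, by Lemma 9(2).

Multiply the weight of each placement by $V^{-(j'-j)}$. From any starting point, the modified weights of a group sum to at most

$$z+(1+O(Az))\sum_{i\ge0}V^{-i}=1+O(Az).$$

Along a complete sequence in (4), the multipliers have product $V^{-(r+1)}$. So the sum in (4) is at most $V^{r+1}(1+O(Az))^{N+1}$.

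Finally, $N=O(rA)$, $A^2z=O(\beta^2)$ and $A=O(r\beta^2)$. The two bounds and Lemma 8 give the claim. ∎

*Proof of Theorem 2.* Suppose such an algorithm exists, and take $\beta$ small enough that $z\le\epsilon$. Run the algorithm on $y$ for every $n$ with $m\le n\le m/(1-z)$, and evaluate the outputs. By Lemma 8, this determines $\ln\mathbf Z(y)$ to within

$$(2m)^{1-\epsilon}\le2r^{1-\epsilon}z^{-14}\le2rz^2.$$

By Lemma 10, we obtain $\ln\operatorname{val}(\mathcal P,\theta)$ to within $O(\beta^2)$. All lengths are polynomial in the size of the CLIQUE instance, and the explicit real numbers involved can be evaluated to the required precision in polynomial time. Lemma 7 then decides CLIQUE. ∎

## V. Exact ML for the $t$-trace deletion channel

For small $\delta$, we show that the likelihood of an ML estimate is exactly a product of local terms. The main difficulty is that an estimate could concentrate its skipped symbols in one long interval, where it would have little to do with $X$. We rule this out by showing that those symbols are worth more elsewhere.

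**Step 1: Typical instances.** Fix the absolute constants

$$\alpha=\frac1{400},\qquad R=2^{8/\alpha},\qquad\mu=\frac{2^{-R}}{4R},\qquad\gamma=\min\Big\{\frac\alpha{16},\frac\mu4\Big\},\qquad\delta_0=\frac\gamma2.$$

Let $\ell=\lceil C\ln(nt/\epsilon)\rceil$ for a sufficiently large absolute constant $C$, and let $D=10^9\ell$. We assume $n\ge D$, since exhaustive search suffices otherwise. The following lemma is proved in Appendix D.

**Lemma 11.** *If $\delta\le\delta_0$, the following hold with probability at least $1-\epsilon$.*

- **(T1)** *Every interval of $s\ge\ell$ positions of $X$ loses at most $\gamma s$ symbols in each trace.*
- **(T2)** *Suppose that $k\ge\ell$, $p_1<\dots<p_k$ and $q_1<\dots<q_k$, with $p_r<q_r$ and $X_{p_r}=X_{q_r}$ for all $r$. Then $\max\{p_k-p_1,\ q_k-q_1\}\ge1.05k$.*
- **(T3)** *$X$ contains at least $\mu n$ disjoint factors $0^R$.*

The rest of the argument is deterministic and assumes (T1)–(T3). Let $\pi_j(b)$ be the position in $X$ from which the $b$th symbol of $y^j$ came, with $\pi_j(0)=0$. By (T1), for $b\le b'$,

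$$b'-b\le\pi_j(b')-\pi_j(b)\le(1+2\gamma)(b'-b)+\ell.\tag{5}$$

Also $|y^j|\ge(1-\gamma)n$ and $n-\ell<\pi_j(|y^j|)\le n$.

**Step 2: Anchors.** Let $x$ be any ML estimate. It contains every trace, because $\mathbf L(X)>0$. Fix one embedding $a$ of $y^1$ in $x$, and put $\phi=\pi_1\circ a$.

Call an interval $(i,i']$ *heavy* if $a$ skips more than $\alpha(i'-i)$ of its positions. Call $i\in[0:n]$ *regular* if no interval of the form $(i,i']$ or $(i',i]$ is heavy. The *anchors* are $0$, $n$ and the regular points.

**Lemma 12.** *Let $b$ be any embedding of any trace $y^j$ in $x$, and put $\psi=\pi_j\circ b$. Then $|\psi(i)-\phi(i)|\le3\ell$ at every anchor $i$.*

*Proof.* This is clear at $0$ and $n$. Let $0<i<n$ be regular, and suppose $g=|\psi(i)-\phi(i)|>0$. We choose an interval $(i_1,i_2]$ as follows.

- If $\psi(i)<\phi(i)$, put $i_1=i$. Let $i_2$ be the first later point where $\psi\ge\phi$, or $n$ if there is none.
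- If $\psi(i)>\phi(i)$, put $i_2=i$. Let $i_1$ be the last earlier point where $\psi\le\phi$.

In both cases $\psi-\phi$ has a constant nonzero sign strictly between $i_1$ and $i_2$, and

$$\psi(i_2)-\psi(i_1)\ge\phi(i_2)-\phi(i_1)+g-\ell.$$

Let $s=i_2-i_1$, and let $d$ be the number of positions of the interval skipped by $b$. The interval is not heavy, so (5) gives $(1+2\gamma)(s-d)+\ell\ge(1-\alpha)s+g-\ell$. Hence

$$g+d\le2\alpha s+2\ell.\tag{6}$$

The number $k$ of positions strictly between $i_1$ and $i_2$ used by both embeddings is at least $(1-3\alpha)s-3\ell$. At each such position $r$, we have $X_{\phi(r)}=x_r=X_{\psi(r)}$. The two resulting increasing sequences each span at most $(1+\alpha)s+\ell$.

If $s\ge200\ell$, then $k\ge0.9775s$ and both spans are at most $1.0075s<1.05k$, contradicting (T2). So $s<200\ell$, and (6) gives $g\le3\ell$. ∎

**Step 3: Embeddings in an ML estimate are dense everywhere.** We first show that a spare symbol is valuable.

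**Lemma 13.** *If $|x'|<n$ and $\mathbf L(x')>0$, some word of length $|x'|+1$ has likelihood at least $(R+1)^{t/2}\,\mathbf L(x')$.*

Here $\mathbf L$ denotes the same product of binomial coefficients for words of any length.

*Proof.* Every embedding of a trace in $x'$ skips at most $\gamma n$ positions. In particular, $x'$ is obtained from $X$, through $y^1$, by at most $\gamma n$ deletions and $\gamma n$ insertions. By (T3), $x'$ contains at least $2\gamma n$ disjoint factors $0^R$.

For one such factor, let $p_j$ be the fraction of embeddings of $y^j$ that skip at least one of its positions. For each $j$, the sum of $p_j$ over all the factors is at most $\gamma n$. Thus some factor has $\sum_jp_j\le t/2$.

Replace this factor by $0^{R+1}$. When the embeddings are split at its two ends, each term $\binom Rk$ becomes $\binom{R+1}k$. No term decreases, and the terms with $k=R$ are multiplied by $R+1$. So the count for $y^j$ grows by a factor of at least

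$$p_j+(1-p_j)(R+1)\ge(R+1)^{1-p_j}.$$

Multiplying over $j$ proves the lemma. ∎

A path of a word of length $s$ is *dense* if it skips at most $2\alpha s$ positions.

**Lemma 14.** *Every embedding of every trace in an ML estimate is dense on every interval of length at least $D$.*

*Proof.* We first show that consecutive anchors $i_1<i_2$ satisfy $s=i_2-i_1<10^5\ell$. Suppose otherwise.

Every point strictly between $i_1$ and $i_2$ is an endpoint of a heavy interval. We may take that interval to lie within $(i_1,i_2]$. Indeed, if it extends past an anchor, that anchor is regular, and cutting the interval there leaves it heavy.

At least half of these $s-1$ points are left endpoints of such intervals, or at least half are right endpoints. In the first case, choose the leftmost such point and its interval, then continue from the right endpoint of that interval. The second case is symmetric. This produces disjoint heavy intervals of total length at least $(s-1)/2$. So $a$ skips at least $\alpha(s-1)/2$ positions of $(i_1,i_2]$.

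Let $x'$ be obtained from $x$ by replacing $u=x_{(i_1,i_2]}$ with

$$u'=X_{(\phi(i_1)-3\ell,\ \phi(i_2)+3\ell]},$$

truncated at the ends of $X$. By (5),

$$|u'|\le(1+2\gamma)\big(s-\alpha(s-1)/2\big)+7\ell\le s-\alpha s/4.$$

By Lemma 12, every factor $w$ of a trace that some embedding matches to $u$ is a subsequence of $u'$. For such $w$, we have $\binom{u'}w\ge1\ge2^{-s}\binom uw$. By (1), $\mathbf L(x')\ge2^{-st}\mathbf L(x)$.

Now restore the length to $n$ by Lemma 13. This gains a factor of at least $(R+1)^{\alpha st/8}>2^{st}$, contradicting the optimality of $x$.

It follows that any interval of length $s\ge D$ contains two regular points at distance at least $s-2\cdot10^5\ell$. Suppose an embedding uses $k$ positions between them. By Lemma 12 and (5),

$$(1+2\gamma)k+\ell\ge(1-\alpha)(s-2\cdot10^5\ell)-6\ell.$$

Since $s\ge10^9\ell$, this gives $k\ge(1-2\alpha)s$. ∎

**Step 4: Gates and the Viterbi algorithm.** A *gate* of a word $v$ in a trace $y^j$ is a point $(i,c)$ through which all dense paths of $v$ in $y^j$ pass, wherever in the trace they start.

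**Lemma 15.** *If $|v|\ge D$ and $v$ has a dense path in $y^j$, then it has a gate. A gate can be found in polynomial time from $v$ and $y^j$ alone.*

*Proof.* The pointwise maximum and minimum of two paths are paths. The maximum advances at least as far as the path with the larger starting point. The minimum advances at least as far as the path with the smaller endpoint. Both operations therefore preserve density, so there are a lowest and a highest dense path.

Suppose these two paths never meet, and let $s=|v|$. They both use $k\ge(1-4\alpha)s=0.99s$ common positions. Through $\pi_j$, these positions give two sequences as in (T2), each of span at most $(1+2\gamma)s+\ell<1.05k$. This is a contradiction. So the two paths meet, and any meeting point is a gate.

To test whether $(i,c)$ lies on a dense path, find the longest suffix of $y^j_{(0,c]}$ that is a subsequence of $v_{(0,i]}$. Also find the longest prefix of the rest of $y^j$ that is a subsequence of $v_{(i,s]}$. The point lies on a dense path exactly when these lengths sum to at least $(1-2\alpha)s$. A gate is given by the first $i$ for which exactly one $c$ passes this test. ∎

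When this procedure finds no gate, we assign the point $(0,0)$ by convention.

Partition the positions $1,\dots,n$ into $q$ consecutive blocks with lengths in $[D,2D)$. For any candidate $x=v_1\dots v_q$, let $(i^j_r,c^j_r)$ be the point assigned to $v_r$ in $y^j$, with $i^j_r$ measured from the start of $x$. Add the endpoints $(i^j_0,c^j_0)=(0,0)$ and $(i^j_{q+1},c^j_{q+1})=(n,|y^j|)$. Define

$$\mathbf S(x)=\prod_{r=0}^q\ \prod_{j=1}^t\binom{x_{(i^j_r,\,i^j_{r+1}]}}{y^j_{(c^j_r,\,c^j_{r+1}]}},\tag{7}$$

where a factor is zero if $c^j_r>c^j_{r+1}$. The $r$th inner product depends only on $v_r$ and $v_{r+1}$.

> **Algorithm 2: Exact ML with $t$ traces**
>
> 1. If $n<D$, use exhaustive search.
> 2. For every word with length in $[D,2D)$ and every trace, run the procedure of Lemma 15.
> 3. Form a trellis whose states at stage $r$ are the possible values of $v_r$, with the inner products of (7) as weights.
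> 4. Use the Viterbi algorithm to return a maximizer of $\mathbf S$.

*Proof of Theorem 3.* Each stage has at most $2^{2D}$ states, and all integers involved have $O(nt)$ bits. The running time is $2^{4D}\operatorname{poly}(n,t)=(nt/\epsilon)^{O(1)}$.

For every $x$, the score $\mathbf S(x)$ counts the tuples of embeddings that pass through the assigned points. Hence $\mathbf S(x)\le\mathbf L(x)$.

Assume (T1)–(T3), and let $x$ be an ML estimate. By Lemma 14, every embedding is dense on every block. By Lemma 15, it passes through all the assigned points. So $\mathbf S(x)=\mathbf L(x)$. It follows that the maximizers of $\mathbf S$ are exactly the ML estimates. Lemma 11 completes the proof. ∎

## VI. Conclusions

For one trace, the typical and worst cases of ML reconstruction are far apart. A uniformly random input admits a fully polynomial approximation scheme at every fixed deletion probability. Arbitrary traces admit no polynomial-time $2^{n^{1-\epsilon}}$-approximation unless P = NP. For uniformly random inputs and sufficiently small constant deletion probability, exact ML takes polynomial time in both the blocklength and the number of traces.

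We do not know whether Theorem 1 can be made exact for every $\delta$, or whether it extends to two or more traces for every $\delta$. For the latter, the method of Section III would need an analogue of Lemma 3 for each trace in the presence of the others.

## Appendix

### A. Proof of Lemma 2

Among the square submatrices $\Pi_{\mathcal I\mathcal J}$ of order at most $H$, choose one maximizing $|\det\Pi_{\mathcal I\mathcal J}|\,\tau^{-|\mathcal J|}$. We allow the empty submatrix, whose determinant is $1$. The maximum is at least $1$, so the chosen submatrix is nonsingular and $|\mathcal J|<H$.

Put $(\lambda_{jb})_{j\in\mathcal J}=\Pi_{\mathcal I\mathcal J}^{-1}\Pi_{\mathcal Ib}$. Cramer's rule and maximality give $|\lambda_{jb}|\le1$. The residual $\Pi_{ab}-\sum_j\Pi_{aj}\lambda_{jb}$ vanishes if $a\in\mathcal I$ or $b\in\mathcal J$. Otherwise, by the Schur complement formula, its absolute value is

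$$\frac{|\det\Pi_{\mathcal I\cup\{a\},\,\mathcal J\cup\{b\}}|}{|\det\Pi_{\mathcal I\mathcal J}|}\le\tau.\qquad∎$$

### B. Proof of Lemma 7

**Cliques as sets of differences.** Let the graph have vertex set $[1:\nu]$, and let $2\le k\le\nu$ be the clique size. Put $L=3\nu^2+1$ and label vertex $v$ by $s_v=v+Lv^2+L^2v^3$. A sum of three labels determines the first three power sums of the vertices, and hence their multiset.

Let $\mathcal E$ be the set of numbers $|s_u-s_v|$ over all edges $uv$. For a set $\mathcal D$ of integers, let $\mathbf E(\mathcal D)$ count its pairs whose difference lies in $\mathcal E$. We claim that the graph has a $k$-clique if and only if some $k$-element set has $\mathbf E(\mathcal D)=\binom k2$.

The labels of a clique form such a set. Conversely, translate such a set so that it contains $0$. Each other element is $s_u-s_v$ for an ordered edge $(u,v)$. For two of them, $(u,v)$ and $(u',v')$, the difference is $s_p-s_q$ for an edge $pq$. So $\{u,v',q\}=\{v,u',p\}$ as multisets. If $u\ne u'$ and $v\ne v'$, both $u$ and $v'$ would have to be matched with the single entry $p$, which is impossible.

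Thus any two of the ordered edges agree in a coordinate, and hence all agree in the same coordinate. By symmetry, suppose it is the first. The multiset identity then gives $(v',v)=(p,q)$. So the common first vertex and the $k-1$ second vertices form a clique.

**The set $\mathcal P$.** Choose a polynomially bounded integer $U$ with $\mathcal E\subseteq[1:U]$, larger than any prescribed constant. Put

$$h=32k^2U^2,\qquad\beta=\frac1{kh},\qquad T=\beta^{-4}.$$

Construct a set $\mathcal H\subset[0:T-1]$ of $h$ *holes*. For each $d\in\mathcal E$, include $4U$ pairs of holes at distance $d$. Add single holes until there are $h$ in total. Place these pairs and single holes at distance more than $\beta^{-2}$ from each other and from $0$ and $T$. This is possible because $(h+1)(\beta^{-2}+U+1)\le T$. Define

$$\mathcal P=\{17c,\ 17c+1:0\le c\le T\}\ \cup\ \{17c+9:0\le c<T,\ c\notin\mathcal H\}.$$

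**Evaluation.** Consider a set $\mathcal S$ that has a translate in $\mathcal P$. If it has no gap equal to $1$, all its gaps are at least $8$, and its value is at most $A+1$.

Otherwise, all its admissible shifts are congruent modulo $17$. After translating $\mathcal S$, they form a set $17\mathcal D$ with $0\in\mathcal D\subseteq[0:T]$, and

$$\mathcal S\subseteq\mathcal S_{\mathcal D}=\bigcap_{c\in\mathcal D}(\mathcal P-17c).$$

Let $f$ take the values $1$, $2$ and $\sqrt2$ on the residues $0$, $1$ and $9$ modulo $17$. Checking the nine pairs of residues shows that $2/\sqrt{b-a}\le f(b)/f(a)$ for all $a<b$ in $\mathcal P$. The product telescopes, so

$$\prod_d\sqrt{\theta/d}\le2e^{\beta(|\mathcal S|-1)}.$$

For every $\mathcal D$ with $0\in\mathcal D\subseteq[0:T]$, the set $\mathcal S_{\mathcal D}$ attains equality. Indeed, its list of gaps consists of blocks $(1,8,8)$ and $(1,16)$, followed by a final $1$.

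Write $j=|\mathcal D|$ and $\sigma=\max\mathcal D$. Counting the points of $\mathcal S_{\mathcal D}$ shows that the largest log-value among sets with a gap $1$ is

$$\ln2+\beta(3T+1)+\max_{\mathcal D}\Psi(\mathcal D),$$

where

$$\Psi(\mathcal D)=\ln j-3\beta\sigma-\beta\,\big|(\mathcal H-\mathcal D)\cap[0:T-\sigma-1]\big|.$$

Since $\Psi(\{0\})=-1/k$, this log-value exceeds $\beta^{-3}$, which in turn exceeds $\ln(A+1)$. It therefore equals $\ln\operatorname{val}(\mathcal P,\theta)$.

If $\sigma>\beta^{-2}$, then $\Psi\le\ln(\sigma+1)-3\sqrt\sigma\le\ln k-1$. Otherwise, the spacing of the holes gives

$$\Psi(\mathcal D)=\ln j-\frac jk+\beta\big(4U\,\mathbf E(\mathcal D)-3\sigma\big).$$

For $j\ne k$, the inequality $u-1-\ln u\ge(u-1)^2/(2\max\{1,u\})$, applied to $u=j/k$, yields

$$\ln j-\frac jk\le\ln k-1-\frac j{8k^3}.$$

Also $4\beta U\,\mathbf E(\mathcal D)\le4\beta U^2j=j/(8k^3)$. So $\Psi\le\ln k-1$ in this case as well.

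For a no-instance, every $\mathcal D$ therefore satisfies

$$\Psi(\mathcal D)\le\Psi_0:=\ln k-1+4\beta U\Big(\binom k2-1\Big).$$

For a yes-instance, the translated labels of a clique have $\sigma\le U$ and give $\Psi\ge\Psi_0+\beta U$. The lemma follows with $\Gamma=\ln2+\beta(3T+1)+\Psi_0$. ∎

### C. Proof of Lemma 9

The distribution $P_s$ has mean $\bar k=sz/\zeta$ and variance $\sigma^2=s/\zeta^2$. Its characteristic function is

$$\hat P(\xi)=\Big(\frac{1-z^2}{1-z^2e^{\mathrm i\xi}}\Big)^s.$$

Uniformly for $z\le1/2$ and $|\xi|\le\pi$, we have

$$|\hat P(\xi)|=\big(1+2(1-\cos\xi)/\zeta^2\big)^{-s/2}\le e^{-\Omega(\sigma^2\xi^2)}$$

and $\ln\hat P(\xi)=\mathrm i\bar k\xi-\sigma^2\xi^2/2+O(\sigma^2|\xi|^3)$. Fourier inversion gives the local limit estimate

$$P_s(k)=\frac1{\sigma\sqrt{2\pi}}\Big(e^{-(k-\bar k)^2/(2\sigma^2)}+O(1/\sigma)\Big).\tag{8}$$

Since $g<d$, we have $s=2dD(1-O(1/D))$. By the choice of $D$,

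$$\sigma=\Theta(\sqrt d/z)\qquad\text{and}\qquad\frac\zeta{\sigma\sqrt{2\pi}}=(1+O(z))\sqrt{\theta/d}.$$

This proves statement 1.

For statement 2, either $k=\lambda-dD$ is negative and the kernel vanishes, or $k\ge D$. In the second case, evaluating the generating function of $P_s$ at $2$ gives

$$P_s(k)\le2^{-k}\Big(\frac{1-z^2}{1-2z^2}\Big)^s\le2^{-D}e^{4ADz^2}\le2^{-D/2}.$$

For statement 3, we have $g=O(A)$ and

$$k-\bar k=\lambda-dD(1+2z/\zeta)+(g+2)z/\zeta.$$

Within one part this is $O(1)$. For consecutive parts, $|d-W|\le A$, so it is $O(Az^{-4})$ while $\sigma=\Theta(z^{-6})$. In both cases $(k-\bar k)/\sigma=O(z)$ and $d=(1+O(z))d_0$. The claim follows from (8). ∎

### D. Proof of Lemma 11

By Hoeffding's inequality and a union bound, (T1) fails with probability at most $tn^2e^{-\gamma^2\ell/2}$.

For (T2), fix the two sequences of positions. The $r$th equality involves $X_{q_r}$, which appears in no earlier equality. So all $k$ equalities hold with probability $2^{-k}$. The number of increasing sequences of length $k$ and span less than $1.05k$ is at most

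$$n\binom{\lfloor1.05k\rfloor}{k-1}\le n\,(1.05)^{1.05k}\,20^{0.05k+1}\le20n\,2^{0.3k}.$$

Hence (T2) fails with probability at most $400n^2\sum_{k\ge\ell}2^{-0.4k}$.

For (T3), divide $X$ into $\lfloor n/R\rfloor$ disjoint blocks of length $R$. The expected number of all-zero blocks is at least $2\mu n$. By the Chernoff bound, (T3) fails with probability at most $e^{-\mu n/4}\le e^{-\mu\ell/4}$.

For a sufficiently large absolute constant $C$, these three probabilities sum to at most $\epsilon$. ∎
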